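# Audited-VFL: Near-Optimal Communication for Vertical Federated Learning with Arbitrary Local Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the communication needed for Vertical Federated Learning can be bounded without reference to the parties' local models. Suppose the server's loss is $\rho$-Lipschitz and $H$-smooth, the initial suboptimality is $\Delta$, and the embeddings have $P$ coordinates in total. For a fixed number of parties, our protocol finds an $\epsilon$-stationary point with $\tilde O\big(P(\rho^2\epsilon^{-2}+\rho H\Delta\epsilon^{-3})\big)$ bits. Stationarity is measured relative to the embedding Jacobians at the output. The local models need only be locally Lipschitz, so ReLU networks of any size are covered. No smoothness constant, gradient bound or parameter count of these models enters the cost, and neither does the number of samples. We also prove a lower bound against all randomized protocols. For wide embeddings, it matches the dependence on $P$ and $\epsilon$ up to logarithmic factors.

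## 1 Introduction

In Federated Learning, several institutions train one model without pooling their data, and the traffic between them is often the limiting resource. In Vertical Federated Learning (VFL), the institutions hold different features of the same samples. Each party passes its features through a local model and sends the resulting *embedding* to a server, which evaluates the loss. A hospital might run a deep ReLU network on scans while a bank runs a recurrent network on transactions.

The C-VFL algorithm of Castiglia et al. (2022) saves communication in two ways: it compresses embeddings, and it reuses each mini-batch for $Q$ local iterations. Both help in experiments. The analysis, however, certifies a gradient of norm $\epsilon$ only after order $\epsilon^{-4}$ rounds, and this number does not decrease as $Q$ grows. It also requires a smooth objective and uniformly bounded embedding gradients. The authors leave relaxing the gradient bound as an open problem.

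Behind these limitations lies a basic question. *How many bits does training require when local computation is free, and must a harder local model cost more communication?* There is reason to expect that it must. A party that trains for a long time on one mini-batch can overfit it, and sharp curvature forces gradient methods to take many steps, each of which asks for new data.

We answer the question with Audited Vertical Federated Learning (A-VFL). A party in A-VFL never trains directly on the mini-batch that it receives. It trains on a surrogate for the server's backpropagated signal, and uses the mini-batch only to audit the result. Every failed audit moves the surrogate measurably closer to the true signal. The number of failures is therefore bounded independently of the local model.

Our contributions are the following.

1. We give a protocol that reaches an $\epsilon$-stationary point, in the sense of Clarke, for arbitrary locally Lipschitz local models. It needs neither smoothness of these models nor a bound on their gradients.
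2. We bound its cost by $O(1+H\Delta/\epsilon^2)$ rounds and $\tilde O\big(MP(n_*+\sqrt{n_*}\,H\Delta/\epsilon^2)\big)$ bits, for $M$ parties, $N$ samples and $n_*=\min\{N,\rho^2/\epsilon^2\}$. For smooth local models the local work consists of gradient steps, and curvature affects only the number of these steps.
3. We prove that every protocol needs $\tilde\Omega\big(P\rho\min\{H\Delta,\rho^2\}/\epsilon^3\big)$ bits when $P$ is large enough. In this regime, no compressor and no use of local iterations can improve our dependence on $P$ or $\epsilon$ by more than logarithmic factors.

**Related Work.** Local iterations in VFL were studied by Liu et al. (2019), Castiglia et al. (2022) and Fu et al. (2022). Valdeira et al. (2024) use error feedback (EF-VFL) to avoid the vanishing compression error that C-VFL requires. They retain smoothness and bounded embedding gradients. Stanko et al. (2024) and Beznosikov et al. (2026) treat compression mainly for convex models. Recursive variance reduction (Fang et al., 2018) gives the exponent $\epsilon^{-3}$, but multiplied by the smoothness constant of the whole model. Gradient sliding (Lan, 2016) separates the costs of two parts of a convex objective, and is close to our goal in spirit. We know of no earlier bound on bits for nonconvex VFL that is independent of both $N$ and the curvature of the local models.

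Our algorithm combines several known ideas. The dyadic schedule is a tree form of variance reduction, as in Arora et al. (2023). The surrogate is an iterative construction in the sense of Hardt & Rothblum (2010) and Gupta et al. (2012). The local problem follows Ekeland (1974). The audits use a reusable holdout (Dwork et al., 2015). For $c$ positive answers at accuracy $\alpha$, the classical sample bound is $\tilde O(\sqrt c/\alpha^2)$ (Bassily et al., 2016; see also Nissim et al., 2018). In our protocol that bound would give only $\epsilon^{-4}$ bits. We need a bound of the form $\tilde O(\sqrt c/\alpha+1/\alpha^2)$, which is the subject of recent work by Gribelyuk et al. (2026). We claim no priority for this tool, but we prove the version that we use.

Our lower bound chains about $1/\epsilon$ decisions that each take $1/\epsilon^2$ samples, as in the oracle bound of Arjevani et al. (2023). We pass to communication with the lifting theorem of Chattopadhyay et al. (2019). Babichenko et al. (2019) applied lifting to discrete local search.

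**Outline.** Section 2 states the problem and Section 3 describes A-VFL. Section 4 contains the theorems, and Section 5 concludes. The proofs are in Appendices A and B.

## 2 Problem Formulation

There are $M$ parties and a server. Party $m$ holds features $x_m^i$ of samples $i=1,\dots,N$, parameters $\theta_m$, and an embedding function $h_m(\theta_m;x_m^i)\in\mathbb R^{P_m}$. Let $P=\sum_{m=1}^M P_m$. The server has index $0$ and holds parameters $\theta_0$ and the labels. Writing $\ell_i$ for the loss with the $i$-th label, the objective is
$$F(\Theta)=\frac1N\sum_{i=1}^N \ell_i\big(\theta_0,h_1(\theta_1;x^i_1),\dots,h_M(\theta_M;x^i_M)\big).$$

**Assumption 1. Smooth Server Loss:** Each $\ell_i(u_0,\dots,u_M)$ is differentiable. For all $u,u'$ and $m=0,\dots,M$,
$$\|\nabla_m\ell_i(u)\|\le\rho,\qquad \|\nabla_m\ell_i(u)-\nabla_m\ell_i(u')\|\le H\max_j\|u_j-u'_j\|.$$

**Assumption 2. Locally Lipschitz Embeddings:** Each map $h_m(\cdot\,;x_m^i)$ is locally Lipschitz.

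**Assumption 3. Initialization:** $F(\Theta^0)-\inf F\le\Delta$, and every initial embedding has norm at most $h_{\max}$.

Assumption 2 contains no constant. Assumption 1 holds, for example, for cross-entropy applied to the sum of the embeddings, with $\rho=\sqrt2$ and $H=M/2$. It also holds for smooth fusion networks whose inputs and weights first pass through a squashing function such as $\tanh$. The bound $\rho$ takes the place of the bounded variance assumption in earlier work.

An *array* $v=(v_1,\dots,v_N)$ has one vector, or row, per sample. We write $\langle v,w\rangle=\frac1N\sum_i v_i^\top w_i$ and $\|v\|_\infty=\max_i\|v_i\|$. Let $\mathbf h_m(\theta_m)$ be the array of party $m$'s embeddings. The *residual* $r_m(\Theta)$ is the array whose $i$-th row is $\nabla_m\ell_i$, evaluated at $\theta_0$ and the embeddings of sample $i$.

Let $\partial\mathbf h_m$ denote the Clarke Jacobian, the convex hull of all limits of nearby Jacobians. Its elements are tuples $J=(J_1,\dots,J_N)$ of matrices, and we set $J^*v=\frac1N\sum_iJ_i^\top v_i$. The chain rule holds with equality for a $C^1$ outer function (Clarke, 1983, Theorem 2.6.6). Since the parties' parameters are separate,
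$$\partial F(\Theta)=\Big\{\Big(\tfrac1N\textstyle\sum_i r_0(\Theta)_i,\;(J^{1})^*r_1(\Theta),\dots,(J^{M})^*r_M(\Theta)\Big): J^{m}\in\partial\mathbf h_m(\theta_m)\Big\}.\tag{1}$$

**Definition 2.1. Stationarity:** Let
$$G_m(\theta_m)=\max\Big\{1,\ \max_{J\in\partial\mathbf h_m(\theta_m)}\max_i\|J_i\|_{\mathcal F}\Big\},$$
where $\|\cdot\|_{\mathcal F}$ is the Frobenius norm. A point $\Theta$ is *$\epsilon$-stationary* if some $g\in\partial F(\Theta)$ satisfies $\|g_0\|\le\epsilon$ and $\|g_m\|\le\epsilon\,G_m(\theta_m)$ for all $m\ge1$.

If the models are smooth and have uniformly bounded gradients, as in C-VFL, this is the usual notion up to a constant factor.

A *protocol* exchanges bits between the server and the parties, after which each participant outputs its own block of $\Theta$. Shared randomness and local computation are free, and the constants above are public. The cost is the worst-case number of bits sent in both directions.

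Neither the normalization by $G_m$ nor the smoothness of the loss can simply be dropped. Take $N=1$, $h_1=A\theta_1$ and $h_2=x\in[0,1]$. With loss $\sqrt{1+(u_1-u_2)^2}$, an unnormalized gradient below $\epsilon$ requires party 1 to learn $x$ to within $O(\epsilon/A)$, at a cost that is unbounded in $A$. With loss $|u_1-u_2|$ and $A=1$, party 1 must learn $x$ exactly.

## 3 Algorithm

Fix $0<\epsilon\le\rho$ and a failure probability $\beta\in(0,1/2)$. Set
$$\lambda=\frac{\epsilon}{32H},\qquad R=\Big\lfloor\frac{512H\Delta}{\epsilon^2}\Big\rfloor+1,\qquad Z=\lceil\log_2R\rceil+1,$$
$$\Lambda=\sqrt{8\ln(5000Z\rho/\epsilon)},\qquad \xi=\frac{\epsilon}{24Z\Lambda}.$$
In each global round, $\theta_0$ and every embedding move by at most $\lambda$.

**Compression.** Let $r_m^t=r_m(\Theta^t)$. The compressed residual $\tilde r_m^t$ is defined row by row. Round each party's embedding with Euclidean error at most $\lambda/2$, evaluate $\nabla_m\ell_i$ there, and round the result toward zero with error at most $H\lambda/2$. Both roundings are deterministic uniform scalar quantizers. Then
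$$\|\tilde r_m^t-r_m^t\|_\infty\le H\lambda,\qquad \|\tilde r_m^t\|_\infty\le\rho.\tag{2}$$

For $t\ge1$, let $\nu(t)$ be the largest power of two dividing $t$, and let $t^-=t-\nu(t)$. Define $v_m^0=\tilde r_m^0$ and $v_m^t=\tilde r_m^t-\tilde r_m^{t^-}$. For $t<R$, the set $\mathcal A(t)=\{t,t^-,(t^-)^-,\dots,0\}$ has at most $Z$ elements, and
$$\tilde r^t_m=\sum_{s\in\mathcal A(t)}v^s_m,\qquad \|v_m^s\|_\infty\le V_s.\tag{3}$$
Here $V_0=2\rho$ and $V_s=\min\{2\rho,\,3H\lambda\nu(s)\}$ for $s\ge1$. Only sampled rows of these arrays are computed and sent.

**Audits.** A *holdout* with accuracy $\alpha$ and cap $c$ stores a mini-batch of independent uniform indices. A query consists of a function $\psi:\{1,\dots,N\}\to[-1,1]$ and a threshold $a$. The holdout evaluates $\psi$ only on its mini-batch and answers $\top$ or $\bot$. It stops after $c$ answers $\top$, and it may abort. Write $\mu(\psi)=\frac1N\sum_i\psi(i)$. The answer $\top$ is *valid* if $\mu(\psi)\ge a-\alpha$, and $\bot$ is valid if $\mu(\psi)\le a+\alpha$.

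For each $s\in\mathcal A(t)$, party $m$ keeps a surrogate array $\hat v_m^s$ and a holdout with accuracy $\xi/V_s$ and cap $c_s=\lfloor V_s^2/\xi^2\rfloor+1$. To *audit* an array $q$ with $\|q\|_\infty\le1$ against $s$, it submits
$$\psi(i)=q_i^\top v^s_{m,i}/V_s,\qquad a=\big(\langle q,\hat v_m^s\rangle+2\xi\big)/V_s.$$
The audit passes if the answer is $\bot$. Otherwise it fails. The party then adds $\xi q$ to $\hat v_m^s$ and projects each row onto the ball of radius $V_s$. Audits involve no communication.

**Local iterations.** The party trains on the function $\theta\mapsto\langle\hat r,\mathbf h_m(\theta)\rangle$, where $\hat r=\sum_{s\in\mathcal A(t)}\hat v_m^s$. It produces a *proposal* $\theta'$ whose displacement $d=\mathbf h_m(\theta')-\mathbf h_m(\theta_m^t)$ satisfies $\|d\|_\infty\le\lambda$. A proposal has one of two types, each with its own test arrays.

- **Move:** $\langle\hat r,d\rangle\le-\epsilon\lambda/4$. The only test array is $d/\lambda$.
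- **Stop:** some $J\in\partial\mathbf h_m(\theta')$ has $\|J^*\hat r\|\le\epsilon G_m(\theta')/2$. The test arrays are $n_p=\lceil8\ln(3MR(1+Zc_0)/\beta)\rceil$ independent *probes*.

To form a probe, draw a standard Gaussian vector $\omega$, set $q_i=J_i\omega/(\Lambda G_m(\theta'))$, and replace every row of norm greater than $1$ by zero.

> **Algorithm 1: Audited Vertical Federated Learning**
>
> For $t=0,\dots,R-1$:
>
> 1. For each $m=0,\dots,M$, draw a fresh, independent mini-batch $\mathbf B_m^t$ of size $B_t$. All parties upload its rounded embeddings at $\Theta^t$ and, if $t\ge1$, at $\Theta^{t^-}$.
> 2. The server computes the rows of $v_m^t$ on $\mathbf B_m^t$. For $m\ge1$ it sends them to party $m$, which opens a holdout on $\mathbf B_m^t$ and sets $\hat v_m^t=0$.
> 3. Each party computes a proposal and audits each test array against each $s\in\mathcal A(t)$. At the first failure, it repeats this step with the updated surrogate.
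> 4. The server sums, over $s\in\mathcal A(t)$, the means of $v_0^s$ on $\mathbf B_0^s$, obtaining $\hat g$. If $\|\hat g\|\ge\epsilon/4$, it proposes a Move to $\theta_0^t-\lambda\hat g/\|\hat g\|$. Otherwise it proposes a Stop at $\theta_0^t$.
> 5. The parties report their proposal types. If all $M+1$ proposals are Stops, everyone adopts their proposal and the algorithm halts. Otherwise the Moves are adopted and the Stops are discarded.

The size $B_t$ is given by Lemma 1 below. If it is at least $N$, all rows are sent instead and all means are computed exactly. If a holdout aborts or reaches its cap, or if the loop ends without halting, the output is arbitrary.

**Privacy.** Features, labels and model parameters are never transmitted, although embeddings and residuals can reveal information about them. The holdout uses differential privacy only to prevent overfitting, and we make no privacy claim.

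## 4 Analysis

The algorithm needs small holdouts and a way to find proposals.

**Lemma 1.** *For integers $k,c\ge1$, $\alpha\in(0,1]$ and $\beta'\in(0,1/2)$, there is a holdout with accuracy $\alpha$, cap $c$ and mini-batch size*
$$\big(\sqrt c/\alpha+1/\alpha^2\big)\cdot\mathrm{polylog}\big(kc/(\alpha\beta')\big)$$
*with the following property. Suppose it receives at most $k$ queries, which depend on its mini-batch and coins only through its earlier answers. Then, with probability at least $1-\beta'$, it does not abort and all its answers are valid.*

In A-VFL we have $c\approx1/\alpha^2$. Up to logarithmic factors, all audits of an array together cost as much as estimating one mean.

**Lemma 2.** *Under Assumption 2, a proposal always exists. If the Jacobian of every $h_m(\cdot\,;x^i_m)$ is $L_h$-Lipschitz in operator norm, one is found by at most $Q=\lceil1+Z\rho L_h/H\rceil$ local gradient steps.*

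**Theorem 4.1. Communication with arbitrary local models:** *Under Assumptions 1–3, Algorithm 1 outputs an $\epsilon$-stationary point with probability at least $1-\beta$. It uses at most $R=O(1+H\Delta/\epsilon^2)$ global rounds and*
$$\tilde O\Big(MP\Big(n_*+\sqrt{n_*}\,\frac{H\Delta}{\epsilon^2}\Big)\Big)\ \text{bits},\qquad n_*=\min\Big\{N,\frac{\rho^2}{\epsilon^2}\Big\}.$$
*The hidden factor is polylogarithmic in $M$, $P$, $R$, $\rho/\epsilon$, $1+Hh_{\max}/\epsilon$ and $1/\beta$, and depends on nothing else.*

**Theorem 4.2. Lower bound for all protocols:** *There is an absolute constant $C$ such that the following holds. Let $0<\epsilon\le\rho/2$ and $K_*=\min\{H\Delta,\rho^2\}/(\rho\epsilon)$. Suppose that $K_*\ge C\log(\rho/\epsilon)$ and $P\ge CK_*$. Consider a protocol that finds an $\epsilon$-stationary point with probability at least $2/3$ on every two-party instance satisfying Assumptions 1–3 with $h_{\max}=C\rho/H$. Its cost is*
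$$\Omega\Big(\frac{P\rho\min\{H\Delta,\rho^2\}}{\epsilon^3\log^3(\rho/\epsilon)}\Big)\ \text{bits}.$$
*This holds even if $G_m\le C$ everywhere and $N$ is polynomial in $\rho/\epsilon$.*

For fixed $M\ge2$, $\rho$, $H$ and $\Delta$, the communication complexity of VFL with wide embeddings is therefore $\tilde\Theta(P\epsilon^{-3})$. When $H\Delta=O(\rho^2)$, it is $\tilde\Theta(P\rho H\Delta/\epsilon^3)$ in all five parameters.

**Remark 4.3.** Suppose the local models are smooth, with $G_m\le G$, and we want $\|\nabla_mF\|\le\varepsilon$ for every $m$. For fixed $M$, the smoothness constant $L$ of the objective can be of order $HG^2+\rho L_h$. Variance reduction applied to the split model sends $\tilde O\big(P(n_*+\sqrt{n_*}L\Delta/\varepsilon^2)\big)$ numbers. Theorem 4.1 with $\epsilon=\varepsilon/G$ replaces $L$ by $HG^2$. The term $\rho L_h$, which can be arbitrarily larger, is paid for entirely by local iterations.

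**Table 1.** Dependence of communication on $P$, $N$ and $\epsilon$, omitting logarithms. The first three rows are our accounting from the cited convergence theorems.

| Method | Communication | Required of the local models |
|---|---|---|
| C-VFL | $P\epsilon^{-4}$ | smoothness, bounded gradients |
| EF-VFL with top-$k$ | $NP\epsilon^{-2}$ | smoothness, bounded gradients |
| Variance reduction | $P\min\{\sqrt N,\epsilon^{-1}\}\epsilon^{-2}$ | smoothness, bounded variance |
| A-VFL | $P\min\{\sqrt N,\epsilon^{-1}\}\epsilon^{-2}$ | local Lipschitz continuity |

**Remark 4.4.** A party makes at most $1+Zc_0=\tilde O(\rho^2/\epsilon^2)$ proposals per round, and each local gradient step is a pass over its own data. For smooth models the local work is thus polynomial. For nonsmooth models, Theorem 4.1 is a statement about communication only. Finding approximate Clarke stationary points from local oracle queries is intractable in general, even on one machine (Zhang et al., 2020; Kornowski & Shamir, 2022).

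## 5 Conclusion

The communication needed for VFL is controlled by the server's loss and the width of the embeddings. The size and roughness of the local models can be paid for with local computation alone, and the resulting bound is nearly optimal for wide embeddings. The optimal dependence on $M$ remains open, as do tight bounds for narrow embeddings and for $H\Delta\gg\rho^2$. Our lower bound uses a specially built loss and exponentially many features, so particular losses may be cheaper. We have not optimized the logarithmic factors or run experiments.

## A Proof of Theorem 4.1

### A.1 Additional Notation

An interactive procedure is *$(\eta,\delta)$-private* if the following holds for every adaptive querying strategy and every two samples that differ in one point: the probabilities $p,p'$ of any set of transcripts satisfy $p\le e^\eta p'+\delta$. We use the sparse vector technique (Dwork & Roth, 2014, Theorems 3.25 and 3.26) in this form.

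**Fact 1.** *Let $\eta,\delta\in(0,1/2)$. There is an $(\eta,\delta)$-private tester that receives up to $k'$ adaptively chosen real functions $f$ of the sample, each changing by at most $4/n$ when one point changes. It answers $\top$ or $\bot$ until it has answered $\top$ a total of $K$ times. Suppose that, for a suitable absolute constant $C$,*
$$n\ge C\sqrt{K\ln(1/\delta)}\,\ln(k'K/\delta)/(\eta\tau).$$
*Then with probability at least $1-\delta$ the tester is accurate: $f\ge-\tau$ at every $\top$, and $f\le\tau$ at every $\bot$.*

### A.2 Supporting Lemmas

**Proof of Lemma 1.** We chain several samples and reweight each to agree with the next. The potential used below is a variant of least-squares importance fitting (Kanamori et al., 2009).

*Construction.* Let
$$I=\max\{1,\lceil\log_4c\rceil\},\qquad \tau=\frac{\alpha}{5I},\qquad \kappa=\frac{\min\{\tau,2^{-I}\}}{40},\qquad \delta=\frac{\beta'\tau}{200I}.$$
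For $j=0,\dots,I$, put $K_j=4^{I-j}$ and $\eta_j=\kappa\sqrt{K_j}\le2^{-j}/40$. Split the mini-batch into samples $S_0,\dots,S_I$ of size $n$, with empirical means $\mu_0,\dots,\mu_I$.

Let $T_j$ be a tester with parameters $K_j,\eta_j,\delta,\tau$ and $k'=2(k+K_0)$. Tester $T_0$ reads $S_0$. For $j\ge1$, tester $T_j$ reads $S_{j-1}$ and $S_j$. Choose $n$ to satisfy Fact 1 for every $j$, and also $n\ge2\tau^{-2}\ln(2k/\delta)$. Since $\sqrt{K_j}/\eta_j=1/\kappa$, the total size $(I+1)n$ is as claimed.

For $j\ge1$, let $\phi_j$ be the Huber function with $\phi_j(0)=0$ whose derivative clips its argument to $[-2^{-j-1},2^{-j-1}]$. Keep a function $z_j$ on the indices, initially zero, and write $u_j=1+\phi_j'(z_j)$.

On a query $(\psi,a)$, set $\psi_I=\psi$. For $j=I,\dots,1$ in turn, ask $T_j$ about
$$\sigma\big(\mu_j(\psi_j)-\mu_{j-1}(u_j\psi_j)\big)-2\tau,\qquad\sigma=+1,-1.$$
At an answer $\top$, add $\sigma\tau\psi_j/4$ to $z_j$. Abort if this was the $K_j$-th such answer, and otherwise restart the two questions. Once both are answered $\bot$, set $\psi_{j-1}=u_j\psi_j$. Finally, return the answer of $T_0$ on $\mu_0(\psi_0)-a$.

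Since $\prod_{j\ge1}(1+2^{-j-1})<2$, all of $\psi_j$ and $u_j\psi_j$ are bounded by $2$. Hence every question has sensitivity at most $4/n$. Only values at sampled indices are needed to run the procedure.

*Aborts are unlikely.* Fix $j\ge1$, write $K=K_j$, and let $E$ be the event of an abort at $T_j$. Consider
$$\Psi=\mu_{j-1}\big(z_j+\phi_j(z_j)\big)-\mu_j(z_j),$$
which starts at zero. The derivative $\phi_j'$ is $1$-Lipschitz. So each accurate $\top$ changes $\Psi$ by at most
$$-\frac\tau4\cdot\tau+\frac12\Big(\frac\tau4\Big)^2\cdot4=-\frac{\tau^2}8.$$
Always $|z_j|\le K\tau/2$ and $|\Psi|\le3K\tau/2$. At the end of the run we therefore have
$$\mathbb E[\mathbf 1_E\Psi]\le-\frac{K\tau^2}8\Pr[E]+2\delta K\tau.\tag{4}$$

For a bound in the other direction, fix the coins of the querying strategy. Let $\pi$ be the list of all testers' answers. It determines $E$ and the whole function $z_j$.

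A point of $S_{j-1}\cup S_j$ is read by at most two testers, whose parameters $\eta$ sum to at most $3\eta_j$. Change the point first in one tester's copy of the data, and then in the other's. In each change, the rest of the system acts as a querying strategy for the affected tester. Thus $\pi$ is $(3\eta_j,3\delta)$-private with respect to that point.

Let $X$ be such a point, and let $f_\pi$ be a function determined by $\pi$ with $0\le f_\pi\le b$. If $X$ is replaced in the sample by an independent copy, the mean of $f_\pi(X)$ becomes $\mathbb E\mu(f_\pi)$. By privacy, each of $\mathbb Ef_\pi(X)$ and $\mathbb E\mu(f_\pi)$ is at most $e^{3\eta_j}$ times the other plus $3\delta b$. Apply this to positive and negative parts, and use $e^{3\eta_j}-1\le4\eta_j$. For $|f_\pi|\le b$ and $l\in\{j-1,j\}$, we get
$$\big|\mathbb E\mu_l(f_\pi)-\mathbb E\mu(f_\pi)\big|\le4\eta_j\,\mathbb E\mu(|f_\pi|)+6\delta b.$$
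Taking $f_\pi=\mathbf 1_E(z_j+\phi_j(z_j))$ and $f_\pi=\mathbf 1_Ez_j$ gives
$$\mathbb E[\mathbf 1_E\Psi]\ge\mathbb E\big[\mathbf 1_E\,\mu\big(\phi_j(z_j)-12\eta_j|z_j|\big)\big]-9\delta K\tau.$$
Because $12\eta_j\le2^{-j-1}$, every real $z$ satisfies
$$\phi_j(z)-12\eta_j|z|\ge-72\eta_j^2\ge-K\tau^2/16.$$
Comparing with (4) yields $\Pr[E]\le176\delta/\tau$.

*Validity.* Consider a modified run in which $T_I$ always answers $\bot$. It never reads $S_I$. By Hoeffding's inequality, with probability at least $1-\delta$ all its queries satisfy $|\mu_I(\psi)-\mu(\psi)|\le\tau$. Since $K_I=1$, the real run equals the modified run unless it aborts at $T_I$.

If all testers are accurate, then $|\mu_j(\psi_j)-\mu_{j-1}(\psi_{j-1})|\le3\tau$ for each $j$. Including the error of $T_0$, the total error is at most $(3I+2)\tau\le\alpha$. The total failure probability is at most $(I+2)\delta+176I\delta/\tau\le\beta'$. ∎

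**Proof of Lemma 2.** We drop the index $m$. Let
$$D(\theta)=\max\{\|\mathbf h(\theta)-\mathbf h(\theta^t)\|_\infty,\ \|\theta-\theta^t\|\}.$$
The set $\{D\le\lambda\}$ is compact. Let $\theta'$ minimize $\langle\hat r,\mathbf h(\theta)-\mathbf h(\theta^t)\rangle+\frac\epsilon4D(\theta)$ over it. The minimum is at most zero, so $\theta'$ is a Move if $D(\theta')=\lambda$.

Otherwise $\theta'$ is an unconstrained local minimizer. By Clarke's sum and chain rules, $0\in J^*\hat r+\frac\epsilon4\partial D(\theta')$ for some $J\in\partial\mathbf h(\theta')$. The Clarke Jacobian is upper semicontinuous, so $D$ is $(G(\theta')+o(1))$-Lipschitz on balls shrinking to $\theta'$. Every element of $\partial D(\theta')$ thus has norm at most $G(\theta')$, and $\theta'$ is a Stop.

In the smooth case, start at $\theta^t$. Return a Stop as soon as the gradient $g=J^*\hat r$ at the current point $\theta$ has $\|g\|\le\epsilon G(\theta)/2$. Otherwise take a step of length $3\lambda/(4QG(\theta))$ in the direction $-g$. We have $\|\hat r\|_\infty\le2Z\rho$ and $Z\rho L_h\lambda/Q\le\epsilon/32$. So each step moves every embedding by at most
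$$\frac{3\lambda}{4Q}+\frac{L_h\lambda^2}{2Q^2}\le\frac\lambda Q,$$
and lowers $\langle\hat r,\mathbf h\rangle$ by at least
$$\frac{3\epsilon\lambda}{8Q}-\frac{Z\rho L_h\lambda^2}{Q^2}\ge\frac{\epsilon\lambda}{4Q}.$$
After $Q$ steps we have a Move. ∎

The next lemma checks a gradient of any dimension by scalar audits.

**Lemma 3.** *Let $\max_i\|J_i\|_{\mathcal F}\le G$, $\|e\|_\infty\le4Z\rho$ and $\|J^*e\|\ge\epsilon G/4$. A probe $q$ built from $J$ and $G$ satisfies $\langle q,e\rangle\ge\epsilon/(5\Lambda)$ with probability at least $1/8$.*

**Proof.** The variable $\omega^\top J^*e$ is a centered Gaussian with standard deviation at least $\epsilon G/4$. It is at least $\epsilon G/4$ with probability at least $0.15$. Moreover $\Lambda G\langle q,e\rangle\ge\omega^\top J^*e-Y$, where
$$Y=\frac{4Z\rho}N\sum_i\|J_i\omega\|\,\mathbf 1\{\|J_i\omega\|>\Lambda G\}.$$
The singular value decomposition and Jensen's inequality give $\mathbb E\exp(\|J_i\omega\|^2/(4G^2))\le\sqrt2$. Hence $\Pr[\|J_i\omega\|>\Lambda G]\le\sqrt2e^{-\Lambda^2/4}$. By Cauchy–Schwarz,
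$$\mathbb EY\le5Z\rho Ge^{-\Lambda^2/8}=\epsilon G/1000.$$
So $Y>\epsilon G/20$ with probability at most $0.02$. With probability at least $0.13$, we have $\Lambda G\langle q,e\rangle\ge\epsilon G/5$. ∎

### A.3 Proof of Theorem 4.1

*The good event.* Because of the caps, a party makes at most $1+Zc_0$ proposals per round. Each holdout therefore receives at most $k=R(1+Zc_0)n_p$ queries. Consider three events.

(a) No holdout aborts, and all answers are valid. Condition on the history before round $s$, which fixes $v_m^s$. The mini-batch $\mathbf B_m^s$ affects later surrogates and iterates only through the answers of its own holdout. The rest of the protocol is thus a querying strategy as in Lemma 1. With $\beta'=\beta/(3MR)$, event (a) fails with probability at most $\beta/3$. Since $c_s\le2V_s^2/\xi^2$, a size $B_s=\tilde O(V_s^2/\xi^2)$ suffices.

(b) For every $s$, the mean of $v_0^s$ on $\mathbf B_0^s$ is within $\xi$ of its mean over all rows. The array is fixed before the mini-batch is drawn. Hoeffding's inequality in Hilbert space (Pinelis, 1994) bounds each failure probability by $2\exp(-B_s\xi^2/(8V_s^2))$. Sizes of the same order make the total at most $\beta/3$.

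(c) For every Stop proposal, with $e=\tilde r_m^t-\hat r$: if $\|J^*e\|\ge\epsilon G_m(\theta')/4$, then some probe has $\langle q,e\rangle\ge\epsilon/(5\Lambda)$. Here $\|e\|_\infty\le4Z\rho$ by (3) and the projections. The probes are fresh, so Lemma 3 bounds the failure probability by $MR(1+Zc_0)(7/8)^{n_p}\le\beta/3$.

Assume from now on that all three events hold.

*Audits.* A failed audit has $\langle q,v_m^s-\hat v_m^s\rangle\ge\xi$. Since $\langle q,q\rangle\le1$, the update lowers $\langle v_m^s-\hat v_m^s,v_m^s-\hat v_m^s\rangle$ by at least $\xi^2$, and the projection does not raise it. This quantity starts at no more than $V_s^2$, so no cap is reached.

A passed audit has $\langle q,v_m^s-\hat v_m^s\rangle\le3\xi$. By (3), every test array of a party's final proposal in round $t$ satisfies
$$\langle q,\tilde r_m^t-\hat r\rangle\le3Z\xi=\frac{\epsilon}{8\Lambda}.\tag{5}$$

*Rounds with a Move.* For a party's Move with displacement $d_m$, inequality (5) gives $\langle d_m,\tilde r_m^t\rangle\le-\epsilon\lambda/8$. By (b), the same holds for a Move of the server, with $d_0$ regarded as a constant array.

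Integrate each $\nabla\ell_i$ along the segment from its old argument to its new one. Assumption 1 and (2) give
$$F(\Theta^{t+1})-F(\Theta^t)\le\sum_{m\text{ moving}}\big(\langle d_m,\tilde r_m^t\rangle+2H\lambda^2\big)\le-\frac{\epsilon\lambda}{16}=-\frac{\epsilon^2}{512H}.$$
A total of $R$ such rounds would lower $F$ by more than $\Delta$. So in some round $t<R$, all proposals are Stops.

*The last round.* Let $\Theta'$ be the output. Then $\|r_m(\Theta')-\tilde r_m^t\|_\infty\le2H\lambda=\epsilon/16$. By (5) and (c), party $m$'s Jacobian $J$ satisfies $\|J^*(\tilde r_m^t-\hat r)\|<\epsilon G_m(\theta_m')/4$. Therefore
$$\|J^*r_m(\Theta')\|\le\Big(\frac12+\frac14+\frac1{16}\Big)\epsilon\,G_m(\theta'_m).$$
The server's partial gradient has norm at most $\epsilon/4+Z\xi+\epsilon/16<\epsilon$. By (1), $\Theta'$ is $\epsilon$-stationary.

*Bits.* Embeddings have norm at most $h_{\max}+R\lambda$, and residuals have norm at most $\rho$. Each transmitted coordinate thus takes $O\big(\log\big(P(R+\rho/\epsilon+Hh_{\max}/\epsilon)\big)\big)$ bits. Indices come from shared randomness. Round $t$ sends $O(MP\min\{N,B_t\})$ coordinates and $O(M)$ control bits.

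We have $\min\{N,B_0\}=\tilde O(n_*)$, and $\min\{N,B_t\}=\tilde O(\min\{n_*,\nu(t)^2\})$ for $t\ge1$. At most $R/2^l$ rounds have $\nu(t)=2^l$, and
$$\sum_{l\ge0}\frac R{2^l}\min\{n_*,4^l\}=O(R\sqrt{n_*}).$$
The total is $\tilde O\big(MP(n_*+R\sqrt{n_*})\big)$ bits. ∎

## B Proof of Theorem 4.2

### B.1 Additional Notation

Symbols introduced here are local to this appendix. We hide a string $s\in\{\pm1\}^K$ in the data so that every stationary point reveals it.

For a sign string $v$, let $f(v)$ be the length of the longest common prefix of $v$ and $s$. For $|v|<K$, let $g(v)=s_{|v|+1}$ if $v$ is a prefix of $s$, and $g(v)=0$ otherwise.

Let $z=(z_1,z_2)\in\mathbb R^K\times\mathbb R^K$, and take $\operatorname{sgn}0=1$. For $m=1,2$ and *levels* $k=1,\dots,K$, define
$$u_{m,k}=\sum_{j<k}(1-z_{m,j}^2)_+^2,\qquad w_{m,k}=(1-2u_{m,k})_+^2,\qquad v_{m,k}=(\operatorname{sgn}z_{m,j})_{j<k},$$
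$$W_k=w_{1,k}w_{2,k}\mathbf 1\{v_{1,k}=v_{2,k}\},\qquad D_k=6+6f(v_{1,k})+\tfrac12g(v_{1,k})(\tanh z_{1,k}+\tanh z_{2,k}).$$
The string $v_{m,k}$ is locally constant where $u_{m,k}<1$, and $w_{m,k}=0$ where $u_{m,k}\ge1/2$. Hence $W_k$ and $W_kD_k$ are $C^1$.

Let $U$ be the even function with $U(0)=0$ and $U'(y)=\min\{1,(y-1)_+\}$ for $y\ge0$. For real $t$, let $\bar t$ be its projection onto $[1,K]$. The *weight* of level $k$ is $a_k(t)=(1-|\bar t-k|)_+$. Set
$$\Phi(t,z)=\sum_{m,j}U(z_{m,j})+2\bar t+|t-\bar t|-\sum_{k=1}^Ka_k(t)W_kD_k.$$
Since $\Phi(1,0)=-4$ and $D_k\le6K+1$, we have $\Phi(1,0)-\inf\Phi\le6K$.

Let $\gamma\le1/(6K)$ be the reciprocal of an integer, and let $N$ be a multiple of $2/\gamma$. A *table for $s$* contains two lists of $N$ signs for each string $v$ with $|v|<K$. The list $(\sigma_{v,i})_i$ has mean $\gamma f(v)$, and the list $(\sigma'_{v,i})_i$ has mean $\gamma g(v)$.

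A table is *shared with $p$ bits* if each sign is represented as $(-1)^{x_1\cdot x_2}$, where party $m$ holds a share $x_m\in\{0,1\}^p$ for that sign. This inner-product function has discrepancy at most $2^{-p/2}$. Theorem 1.2 of Chattopadhyay et al. (2019) then gives the following.

**Fact 2.** *There is an absolute constant $C$ with the following property. Consider any search problem on $n$ signs, shared with $p\ge C\log n$ bits. If a public-coin protocol solves it with $\mathcal B$ bits and error $1/3$, then a randomized decision tree solves it with $O(1+\mathcal B/p)$ sign queries and error at most $1/3+2^{-p/16}$.*

### B.2 Supporting Lemmas

**Lemma 4.** *If $\partial\Phi(t,z)$ contains a vector of norm at most $10^{-3}$, then $\operatorname{sgn}z_1=s$.*

**Proof.** For $1\le k<K$, the slope of $\Phi$ in $t$ on $(k,k+1)$ is
$$\delta_k=2+W_kD_k-W_{k+1}D_{k+1}.$$
The slope is $\delta_0=-1$ for $t<1$ and $\delta_K=1$ for $t>K$. Every element of $\partial\Phi$ has the form $(\tau,\nabla_z\Phi)$, with $\tau$ between the one-sided slopes. In particular $t\in[1,K]$.

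We have $0\le W_{k+1}\le W_k\le1$, $D_k\ge5$ and $D_{k+1}\le D_k+8$. Call level $k$ *live* if $W_k\ge1/8$ and $v_{1,k}$ is a prefix of $s$. The live levels form an initial segment that contains level $1$. We record two facts.

(i) If level $k+1$ is not live, then $\delta_k\ge1$. Indeed $\delta_k\ge2-W_{k+1}(D_{k+1}-D_k)$. Either $W_{k+1}<1/8$, or $v_{1,k+1}$ is not a prefix of $s$, in which case $D_{k+1}\le D_k+1$.

(ii) If level $k+1$ is live and $(1-W_{k+1})D_{k+1}\le1$, then $\delta_k\le-1$. Indeed $D_{k+1}\ge D_k+4$, so $\delta_k\le2+D_k-(D_{k+1}-1)\le-1$.

Level $\lceil t\rceil$ is live, since otherwise (i) gives $\tau\ge1$. So every level of positive weight is live. Let $k$ be an integer nearest to $t$, so that $a_k(t)\ge1/2$.

Consider the terms of $-s_j\,\partial\Phi/\partial z_{m,j}$. A live level $l$ contributes a nonnegative term:

- If $j<l$, then $z_{m,j}$ has sign $s_j$, and $W_l$ is nondecreasing in $|z_{m,j}|$.
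- If $j=l$, the term is $\frac12a_l(t)W_l\operatorname{sech}^2z_{m,l}$.
- If $j>l$, the term is zero.

The term from $U$ is nonnegative whenever $s_jz_{m,j}\le1$. On such coordinates there is no cancellation. The gradient $\nabla W_k$ is supported on them, so
$$\tfrac12D_k\|\nabla W_k\|\le10^{-3}.\tag{6}$$
Next, $s_kz_{m,k}>1$ for $m=1,2$. If this number were in $[-2,1]$, the partial derivative would have size at least $\operatorname{sech}^2(2)/32>10^{-3}$. If it were below $-2$, the size would be at least $1$.

Write $w=w_{m,k}\ge1/8$ and $u=u_{m,k}<1/2$. Each $z_{m,j}$ with $j<k$ has $z_{m,j}^2>1/4$, so $\|\nabla u\|^2\ge4u$. Thus
$$\|\nabla w\|=4\sqrt w\,\|\nabla u\|\ge2\sqrt{2u}\ge4u\ge1-w.$$
It follows that $1-W_k\le\|\nabla w_{1,k}\|+\|\nabla w_{2,k}\|\le16\|\nabla W_k\|$. By (6), $(1-W_k)D_k\le0.032$. Hence $\delta_{k-1}\le-1$, by (ii) or because $k=1$.

Suppose $k<K$. Since $s_kz_{m,k}>1$ for both $m$, level $k+1$ is live and $W_{k+1}=W_k$. Also $D_{k+1}\le3D_k$, so (ii) gives $\delta_k\le-1$. But $\tau$ lies between $\delta_{k-1}$ and $\delta_k$, a contradiction.

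Therefore $k=K$. Liveness shows that the first $K-1$ signs of $z_1$ agree with $s$, and $s_Kz_{1,K}>1$ gives the last one. ∎

**Lemma 5.** *Let $p\ge K$. From a table for $s$ shared with $p$ bits, two parties can build a VFL instance without communication, with the following properties.*

- *The server has no input, and each embedding has $9p+11$ coordinates.*
- *Assumptions 1–3 hold with $\rho=H=1$, $\Delta=6\gamma K$ and $h_{\max}=O(1)$. Also $G_m=O(1)$ everywhere.*
- *For an absolute constant $C_*\ge1$ and every $\epsilon\le\gamma/C_*$, party 1's block of any $\epsilon$-stationary point determines $s$.*

**Proof.** *Codes.* Party $m$'s *record* for $(v,i)$ consists of $v$ and its shares of $\sigma_{v,i}$ and $\sigma'_{v,i}$. There are at most $2^{3p}$ possible records. By a volume argument, they can be encoded as $1/2$-separated points in the unit ball of $\mathbb R^{3p}$. Let $c_m(v,i)$ be the code of this record.

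On pairs of codes with the same string $v$, define $\Gamma=6(\gamma+\sigma)$ and $\Gamma'=\sigma'/2$, where $\sigma,\sigma'$ are the signs computed from the shares. On other pairs, set both to zero. Extend $\Gamma$ and $\Gamma'$ to $\mathbb R^{6p}$ by placing a multiple of the bump $(1-16\|y-y_0\|^2)_+^3$ at each pair $y_0$. The bumps do not overlap. So the values, gradients and Hessian operator norms of the extensions are $O(1)$.

*Local models.* Party $m$ has parameters $(t_m,z_m)$, initially $(1,0)$. Let $\zeta$ be the piecewise linear cutoff equal to $1$ on $[-5/4,5/4]$ and $0$ outside $(-3/2,3/2)$. Let $\chi$ be the one equal to $1$ on $[0,1/2]$ and $0$ on $[3/4,\infty)$.

The embedding of sample $i$ consists of $t_m$, a scalar $A_m$, and three slots. The scalars are
$$A_1=\gamma\Big(\sum_jU(z_{1,j})+2\bar t_1+|t_1-\bar t_1|\Big),\qquad A_2=\gamma\sum_jU(z_{2,j}).$$
Each level $k$ adds to slot $k\bmod3$ the vector
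$$\zeta(\bar t_m-k)\cdot\big(a_k(t_m),\ w_{m,k},\ \tanh z_{m,k},\ \chi(u_{m,k})\,c_m(v_{m,k},i)\big).$$
At most one level is active in each slot.

We have $\|\nabla u_{m,k}\|^2\le16u_{m,k}$ and $\|\nabla A_m\|\le\gamma\sqrt{K+4}$. So the embedding consists of $O(1)$ scalars that are $O(1)$-Lipschitz, and three code blocks whose Jacobians have rank at most one and norm $O(1)$. Thus $G_m=O(1)$. The initial embeddings have norm $O(1)$.

*Loss.* Write $(a^m,w^m,T^m,c^m)$ for the contents of a slot of party $m$. Define
$$\ell^\circ=A_1+A_2-\sum_{\text{slots}}a^1w^1w^2\big[\Gamma(c^1,c^2)+(T^1+T^2)\Gamma'(c^1,c^2)\big],$$
$$\ell=\ell^\circ+C_1\Big(\sqrt{1+(t_1-t_2)^2}-1\Big).$$
Each slot scalar is first passed through a fixed smooth, compactly supported function equal to the identity on $[-1,1]$. This changes no attained value, and makes the first two derivatives of $\ell^\circ$ globally $O(1)$.

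Let $F^\circ$ and $F$ be the objectives of $\ell^\circ$ and $\ell$. The function $F^\circ$ is $C_0$-Lipschitz for an absolute constant $C_0\ge1$. Take $C_1=10C_0$.

Suppose $|t_1-t_2|\le1/4$. In any slot where $a^1w^1w^2\ne0$, both parties hold the same level and all cutoffs equal $1$. Averaging over $i$ gives $F^\circ=\gamma\Phi(t_1,z)$.

Suppose instead that $|t_1-t_2|\ge1/4$. The penalty is then at least $C_0|t_1-t_2|$, so $F\ge\gamma\Phi(t_1,z)$. Its derivative in $t_2$ has size at least $2C_0$, so every subgradient of $F$ has a $t_2$-component of size at least $1$.

In both cases $F\ge\gamma\Phi(t_1,z)$, with equality at the initial point. The initial gap is therefore at most $6\gamma K$.

Now let $F$ have a subgradient whose two blocks have norms summing to at most $10^{-3}\gamma$. Then $|t_1-t_2|<1/4$. Adding the $t_1$- and $t_2$-components cancels the penalty and gives an element of $\gamma\,\partial\Phi(t_1,z)$ of norm at most $10^{-3}\gamma$. Lemma 4 gives $\operatorname{sgn}z_1=s$.

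Finally, divide $\ell$ by a large absolute constant so that Assumption 1 holds with $\rho=H=1$. Since $G_m=O(1)$, the last claim follows for a suitable $C_*$. ∎

**Lemma 6.** *Let $q_0=K/\gamma^2$ and $b=\lceil\log_2(4q_0+4)\rceil$. Suppose $K\ge b$ and $N\ge100q_0^2$. A randomized decision tree that recovers $s$ from every table with probability at least $0.6$ makes $\Omega(K/(\gamma^2b^3))$ queries.*

**Proof.** Let the tree make at most $q$ queries. We may assume that $q\le q_0$ and that no query is repeated. Draw $s$ uniformly, and permute every list uniformly and independently.

The answers are then samples without replacement. Replacing them by independent signs with the same means changes the law of the run by at most $q^2/N\le0.01$ in total variation. Call the resulting law $\mathbb P$. Regard the output as one final queried string, which receives no answer. With probability at least $1/2$, it has $f=K$.

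Fix a multiple $j\ge0$ of $b$ with $j+b\le K$. Let $E$ be the event that some queried string has $f\ge j+b$. Then $\mathbb P(E)\ge1/2$. Let $n_j$ count the answered queries whose strings have $j\le f<j+b$.

Let $\mathbb P'$ be the law in which the answers use $\min\{f(v),j\}$ in place of $f(v)$, and $g(v)\mathbf 1\{|v|<j\}$ in place of $g(v)$. Under $\mathbb P'$, the run and $s_1,\dots,s_j$ are jointly independent of $s_{j+1},\dots,s_K$. Hence $\mathbb P'(E)\le(q+1)2^{-b}\le1/4$.

Stop the run when $E$ occurs, before that query is answered. Compare the two joint laws of $s$ and the stopped run. Queries with $f<j$ have the same answer law under both. For the other answered queries, the two means lie in $[-1/2,1/2]$ and differ by at most $\gamma b$. Each contributes at most $\frac43\gamma^2b^2$ to the Kullback–Leibler divergence. The chain rule and Pinsker's inequality give
$$\tfrac43\gamma^2b^2\,\mathbb E_{\mathbb P}\,n_j\ge2\big(\tfrac12-\tfrac14\big)^2=\tfrac18.$$
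Sum over the $\lfloor K/b\rfloor$ values of $j$, and use $\sum_jn_j\le q$. ∎

### B.3 Proof of Theorem 4.2

Replace $\ell(u)$ by $(\rho^2/H)\,\ell(Hu/\rho)$, and $h_m(\theta)$ by $(\rho/H)\,h_m(H\theta/\rho)$. This turns an instance with constants $(1,1)$ into one with constants $(\rho,H)$. It preserves Jacobians, multiplies subgradients by $\rho$, and multiplies the initial gap by $\rho^2/H$. So it suffices to treat $\rho=H=1$.

For $C$ large, the hypothesis on $K_*$ makes $\epsilon$ smaller than any prescribed absolute constant. Choose $\gamma\in[C_*\epsilon,2C_*\epsilon]$ with $1/\gamma$ an integer, and set
$$K=\Big\lfloor\frac{\min\{1,\Delta\}}{6\gamma}\Big\rfloor=\Theta(K_*),\qquad p=\Big\lfloor\frac{P-22}{18}\Big\rfloor.$$
Let $N$ be the least multiple of $2/\gamma$ that is at least $100q_0^2$. A table has $n\le2^{K+1}N$ signs, so $\log n=O(K_*)$. Also $b=O(\log(1/\epsilon))$. For $C$ large we have $K\ge b$ and $p\ge K$, and Fact 2 applies with error at most $0.4$.

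Suppose a VFL protocol uses $\mathcal B$ bits. Given a shared table, the parties build the instance of Lemma 5, padding the embeddings with zeros. They run the protocol, with party 1 simulating the server. Party 1 then announces $\operatorname{sgn}z_1$. With $\mathcal B+K$ bits and error at most $1/3$, this solves the search problem of recovering $s$. On inputs that are not tables, we declare every output correct.

Fact 2 and Lemma 6 give
$$1+\frac{\mathcal B+K}{p}=\Omega\Big(\frac K{\gamma^2b^3}\Big).$$
We have $K\le p$, and $K/(\gamma^2b^3)\ge1/(\gamma b)^2$ exceeds any prescribed constant when $C$ is large. Therefore
$$\mathcal B=\Omega\Big(\frac{pK}{\gamma^2b^3}\Big)=\Omega\Big(\frac{P\min\{1,\Delta\}}{\epsilon^3\log^3(1/\epsilon)}\Big).$$
Undoing the scaling proves the theorem. ∎
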